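\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\pd}{p_{\mathrm{draft}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\supp}{\operatorname{supp}}

\title{A One-Swap Proof of the Optimal Acceptance Rate\\ of Multi-Draft Speculative Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Draft Speculative Decoding (MDSD) speeds up a language model by proposing several tokens and keeping one of them as often as the target distribution allows. Hu et al.\ proved that the optimal acceptance rate, for any draft distribution, is a minimum over subsets of the vocabulary. Their proof uses linear programming duality and total unimodularity. Other known routes use max-flow min-cut or a Hall-type theorem. We give a direct proof that needs none of these. We take an optimal coupling of largest support, and a single swap of two outputs shows that the tokens of its rejected drafts form a minimizing subset. We also reprove the reduction to sorted prefixes for sampling with replacement, successive sampling and conditional Poisson sampling. Here one substitution of a letter replaces three separate calculations.
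\end{abstract}

\section{Introduction}

An autoregressive language model spends one forward pass on each token. Speculative decoding \cite{leviathan,chen} saves passes by letting a cheap model propose tokens, which a verification algorithm keeps or replaces so that the output has exactly the target distribution. In Multi-Draft Speculative Decoding (MDSD), several tokens are proposed for the same position. The best possible probability of keeping one is the value of an optimal transport problem, whose size is exponential in the number of drafts \cite{spectr}.

The main theorem of Hu et al.\ \cite{hu} expresses this value as a subset selection problem. For three common samplers, they further show that only prefixes of a sorted vocabulary need to be examined. The existing proofs raise two questions.

(1) Can the subset formula be read directly from an optimal coupling? The original proof passes through a relaxed program, its dual and an integer program. Later treatments pass through a flow network \cite{thomas,gumbo}. Both leave the hard direction to a general min--max theorem.

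(2) Is there a common reason why prefixes suffice for all three samplers? The property behind this, $q$-convexity, is checked in \cite{hu} by three unrelated calculations.

We answer both questions. The theorems below are due to Hu et al., and our contributions are their proofs:
\begin{itemize}
\item We prove the subset formula for every draft distribution and every number of drafts by one swap inside an optimal coupling. The only fact assumed is that an optimal coupling exists. Section~\ref{se:subset} contains the whole argument.
\item We prove $q$-convexity for all three samplers at once, by changing one letter in a sequence of independent samples. The prefix formula then follows from one chain of inequalities.
\end{itemize}

\section{Preliminaries}

\subsection{Verification as Optimal Transport}

Let $\Sigma$ be a finite vocabulary, $p$ a target distribution on $\Sigma$, and $\pd$ an arbitrary distribution on $\Sigma^n$, where $n\ge1$. We denote draft tuples by $S,T\in\Sigma^n$. We write $x\in S$ if the token $x$ occurs in $S$, and $S\subseteq H$ if every token of $S$ lies in $H\subseteq\Sigma$.

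A verification algorithm is described by the joint law $\pi$ of its output $x$ and the draft tuple $S$. Thus $\pi$ is a \emph{coupling}: a distribution on $\Sigma\times\Sigma^n$ with marginals $p$ and $\pd$. Its support $\supp\pi$ is the set of pairs of positive mass. A pair $(x,S)$ is \emph{accepted} if $x\in S$ and \emph{rejected} otherwise. Put
\[
\alpha(\pi)=\sum_{x,S}\pi(x,S)\,\ind{x\in S},
\qquad
\alpha^\ast(p,\pd)=\max_\pi\alpha(\pi).
\]
The maximum exists because the couplings form a nonempty compact set. For $H\subseteq\Sigma$, let
\[
P(H)=\sum_{x\in H}p(x),\qquad Q(H)=\sum_{S\in H^n}\pd(S),\qquad f(H)=P(H)-Q(H).
\]

\subsection{Draft Sampling Methods}\label{se:samplers}

Section~\ref{se:special} concerns three ways of building $\pd$ from a distribution $q$ on $\Sigma$. The last two assume $n\le|\supp q|$.
\begin{itemize}
\item Sampling with replacement: the $n$ tokens are independent with law $q$.
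\item Successive sampling (SS): each token has law $q$ conditioned on differing from the earlier tokens.
\item Conditional Poisson sampling (CPS): a sample with replacement is conditioned on having $n$ distinct tokens.
\end{itemize}
Related work is discussed in Appendix~\ref{se:related}, and the proofs for Section~\ref{se:special} are in Appendix~\ref{se:proofs}.

\section{Optimal Acceptance Rate as Subset Selection}\label{se:subset}

\begin{theorem}[Hu et al.\ \cite{hu}]\label{th:main}
For all $p$ and $\pd$,
\begin{equation}\label{eq:subset}
\alpha^\ast(p,\pd)=1+\min_{H\subseteq\Sigma}\bigl(P(H)-Q(H)\bigr).
\end{equation}
\end{theorem}

\subsection{Upper Bound}

Let $H\subseteq\Sigma$. If $x\in S$, then $x\in H$ or $S\not\subseteq H$. Hence
\begin{equation}\label{eq:point}
\ind{x\in S}\le\ind{x\in H}+\ind{S\not\subseteq H}.
\end{equation}
Averaging over any coupling $\pi$ gives $\alpha(\pi)\le P(H)+1-Q(H)$. It remains to find $\pi$ and $H$ such that \eqref{eq:point} is an equality on $\supp\pi$.

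\subsection{Equality by One Swap}\label{se:swap}

Among the optimal couplings, choose $\pi$ with the largest support. Let $H$ be the set of tokens that occur in its rejected drafts:
\[
H=\{x\in\Sigma:\ x\in T\text{ for some rejected pair }(y,T)\in\supp\pi\}.
\]
Fix $(x,S)\in\supp\pi$.

\emph{Suppose $x\notin H$.} If $x\in S$, both sides of \eqref{eq:point} equal $1$. If $x\notin S$, then $S\subseteq H$ by the definition of $H$, and both sides equal $0$.

\emph{Suppose $x\in H$.} Take $(y,T)\in\supp\pi$ with $x\in T$ and $y\notin T$, and swap a little of the two outputs:
\[
\pi'=\pi+\varepsilon\bigl(\delta_{(x,T)}+\delta_{(y,S)}-\delta_{(x,S)}-\delta_{(y,T)}\bigr),
\]
where $\delta$ denotes a point mass. For small $\varepsilon>0$, this is a coupling whose support contains both $\supp\pi$ and $(y,S)$. Since $(x,T)$ is accepted and $(y,T)$ is rejected,
\[
\alpha(\pi')-\alpha(\pi)=\varepsilon\bigl(\ind{x\notin S}+\ind{y\in S}\bigr).
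\]
As $\pi$ is optimal, both indicators vanish. So $x\in S$, $y\notin S$, and $\pi'$ is optimal too. Its support cannot be larger than that of $\pi$, so the rejected pair $(y,S)$ already lies in $\supp\pi$. Therefore $S\subseteq H$, and both sides of \eqref{eq:point} equal $1$. Theorem~\ref{th:main} is proved. \qed

\section{Sorted Prefixes in Special Cases}\label{se:special}

We now reduce the minimum in \eqref{eq:subset} to a scan. Throughout this section, $S\sim\pd$, and $q:\Sigma\to\mathbb R_{\ge0}$ is a weight function such that tokens of weight zero are never drafted.

\subsection{\texorpdfstring{$q$}{q}-Convex Functions}

For $x\in H$ and $y\notin H$, the increments of $Q$ are probabilities:
\begin{equation}\label{eq:incr}
Q(H)-Q(H\setminus\{x\})=\Pr(x\in S\subseteq H),\qquad
Q(H\cup\{y\})-Q(H)=\Pr(y\in S\subseteq H\cup\{y\}).
\end{equation}
The definition in \cite{hu} therefore reads as follows, once their set $H\cup\{x\}$ is renamed $H$.

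\begin{definition}[$q$-Convex Function]
The function $Q$ is $q$-convex if, for every $H\subseteq\Sigma$ and all tokens $x\in H$ and $y\notin H$ of positive weight,
\begin{equation}\label{eq:convex}
\frac{\Pr(x\in S\subseteq H)}{q(x)}\le\frac{\Pr(y\in S\subseteq H\cup\{y\})}{q(y)}.
\end{equation}
\end{definition}

\begin{theorem}[Hu et al.\ \cite{hu}]\label{th:convex}
Each of the three samplers of Section~\ref{se:samplers} has a $q$-convex $Q$.
\end{theorem}

Intuitively, replacing the first $x$ that is drawn by $y$ sends the left event of \eqref{eq:convex} into the right one, and multiplies probabilities by $q(y)/q(x)$.

\subsection{Efficient Computation}

\begin{theorem}[Hu et al.\ \cite{hu}]\label{th:prefix}
Let $Q$ be $q$-convex. List the tokens of positive weight in nondecreasing order of $p(x)/q(x)$, breaking ties arbitrarily, and let $H_k$ consist of the first $k$ of them. Then
\[
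\alpha^\ast(p,\pd)=1+\min_{0\le k\le|\supp q|}f(H_k).
\]
\end{theorem}

This is the sort-and-scan algorithm of \cite{hu}, whose cost we recall. Sorting takes $O(|\Sigma|\log|\Sigma|)$ operations. With replacement, $Q(H)=(\sum_{x\in H}q(x))^n$, so the scan is linear in $|\Sigma|$. For CPS, $Q(H)=W_{n,H}/W_{n,\Sigma}$, where $W_{j,H}$ is the $j$th elementary symmetric polynomial of the weights in $H$. Adding a token $x$ changes $W_{j,H}$ to $W_{j,H}+q(x)W_{j-1,H}$, so the scan takes $O(n|\Sigma|)$ operations. For SS the scan makes at most $|\Sigma|$ evaluations of $Q$; as in \cite{hu}, no bound is claimed for the cost of one evaluation.

\section{Conclusion}

The subset in the formula of Hu et al.\ has a direct meaning: it can be taken to be the set of tokens in the rejected drafts of an optimal verifier of largest support. Once it is described this way, one swap proves the formula. One substitution then explains why sorting finds a minimizing subset for the three standard samplers. Like the original results, ours concern the optimal rate and do not supply a fast verifier that attains it.

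\appendix

\section{Related Works}\label{se:related}

\subsection{Multi-Draft Speculative Decoding}

Sun et al.\ \cite{spectr} introduced the transport formulation. Khisti et al.\ \cite{khisti} obtained \eqref{eq:subset} for two drafts sampled with replacement, and Hu et al.\ \cite{hu} obtained it in general. Thomas and Pal \cite{thomas} recast the problem as a maximum flow and used this to build nearly optimal verifiers. Yi et al.\ \cite[Theorem~12]{gumbo} derive the optimal rate for SS from max-flow min-cut. Chen et al.\ \cite{quota} determine the optimum over the smaller class of sequential verifiers.

\subsection{Other Proofs of the Subset Formula}

Theorem~\ref{th:main} is an instance of the finite Strassen theorem with deficiency; see \cite{strassen} and \cite[Proposition~6]{koperberg}. The criterion for $\alpha^\ast=1$ is the finite case of Artstein's theorem on random sets \cite{artstein}. Quoting Strassen's theorem, or max-flow min-cut \cite{ff}, gives a short derivation, but the quoted theorem then contains the hard direction. Table~\ref{tab:compare} therefore lists both what each route imports and what it must still do.

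\begin{table}[ht]
\centering\small
\caption{Ingredients of proofs of Theorem~\ref{th:main}, apart from compactness.}\label{tab:compare}
\begin{tabular}{p{0.21\linewidth}p{0.31\linewidth}p{0.38\linewidth}}
\toprule
Route & Imported theorems & Remaining steps\\
\midrule
Duality \cite{hu} & LP duality; total unimodularity of bipartite incidence matrices; Hoffman--Kruskal integrality & Prove equivalence with a relaxed program; dualize; eliminate variables\\[3pt]
Flows \cite{thomas,gumbo} & Max-flow min-cut & Build a network; evaluate its cuts; complete a flow to a coupling\\[3pt]
Matchings \cite[\S3.2]{koperberg} & Hall's theorem & Pad the graph; replicate vertices for rational masses; pass to a limit\\[3pt]
Forests \cite[\S2]{koperberg} & None & Induct over critical sets; induct over leaves; extend to positive deficiency\\[3pt]
Section~\ref{se:subset} & None & One swap\\
\bottomrule
\end{tabular}
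\end{table}

The closest of these is the flow argument. Written out in full, it defines $H$ by reachability in a residual graph and augments along paths of arbitrary length. In our proof, maximality of the support makes $H$ closed after one step, so no paths arise. The swap also preserves both marginals, so no partial flow has to be completed. Paths can alternatively be avoided by minimizing a convex potential, as in \cite{fujishige,hajek}. Here that would introduce a second optimization problem, for a rule selecting one draft, which must then be composed with the optimal single-draft coupling as in \cite{khisti}.

The ingredients of Section~\ref{se:swap} are classical. Exchanging the partners of two pairs is the basic optimality test in optimal transport. Optimal solutions of maximal support are familiar from strict complementarity \cite{gt}. Our $H$ is a fractional analogue of a set in the Dulmage--Mendelsohn decomposition \cite{dm}: the neighbours of those vertices on one side that some maximum matching misses. We use no theorem from these works, and we are not aware of an earlier proof that combines the ingredients in this way.

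\subsection{Prefixes and Sampling Without Replacement}

Hu et al.\ prove Theorem~\ref{th:convex} using convexity of $t^n$ for sampling with replacement, a recurrence for symmetric polynomials for CPS, and integrals over exponential clocks for SS. Our proof instead uses the standard description of SS as the first $n$ distinct values of an independent sequence; see, for example, \cite{bps}. Our proof of Theorem~\ref{th:prefix} is their comparison of marginal values, applied directly to a smallest minimizer. This handles ties and tokens with $p(x)=0$ without separate cases. For independent drafts, the reduction parallels the use of threshold sets in Border's theorem on auctions \cite{border}.

\section{Proofs}\label{se:proofs}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Draw an infinite stream of independent letters with law $q$. It begins with a given finite word $w$ with probability $q(w)=\prod_jq(w_j)$. Call a word \emph{complete} if
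\begin{itemize}
\item (with replacement) it has length $n$;
\item (CPS) it has length $n$ and its letters are distinct;
\item (SS) it contains $n$ distinct letters, and every proper prefix contains fewer.
\end{itemize}
A stream has at most one complete prefix. Let $R$ be the set of letters of that prefix, with $R=\varnothing$ if there is none. Given $R\neq\varnothing$, the set $R$ has the law of the set of drafted tokens. For SS this holds because each new letter of the stream has law $q$ conditioned on avoiding the letters already seen. For the other two samplers it is the definition. The conditioning scales both sides of \eqref{eq:convex} equally, so it suffices to prove \eqref{eq:convex} with $R$ in place of $S$.

Fix $x\in H$ and $y\notin H$ of positive weight. Let $w$ range over the complete words that contain $x$ and use only letters of $H$. Let $w'$ be $w$ with its first $x$ replaced by $y$.

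\emph{A stream begins with $w'$ for at most one $w$.} Indeed, turning its first $y$ back into $x$ gives a stream whose complete prefix is $w$.

\emph{A stream that begins with $w'$ has $y\in R\subseteq H\cup\{y\}$.} With replacement and for CPS, $w'$ is itself complete. For SS, $w'$ has at least $n$ distinct letters, while the part before $y$ is a proper prefix of $w$ and has fewer. So the complete prefix of the stream includes $y$ and ends within $w'$.

Together these give
\[
\frac{\Pr(x\in R\subseteq H)}{q(x)}
=\sum_w\frac{q(w)}{q(x)}
=\sum_w\frac{q(w')}{q(y)}
\le\frac{\Pr(y\in R\subseteq H\cup\{y\})}{q(y)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prefix}]
Let $H$ be a minimizer of $f$ of smallest size. It has no token of weight zero, since deleting one leaves $Q$ unchanged and does not increase $P$. Take $x\in H$ and $y\notin H$ with $q(y)>0$. Then $f(H\setminus\{x\})>f(H)$ and $f(H\cup\{y\})\ge f(H)$. By \eqref{eq:incr}, these are the outer inequalities in
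\[
\frac{p(x)}{q(x)}
<\frac{\Pr(x\in S\subseteq H)}{q(x)}
\le\frac{\Pr(y\in S\subseteq H\cup\{y\})}{q(y)}
\le\frac{p(y)}{q(y)},
\]
and the middle one is \eqref{eq:convex}. Thus every token of $H$ precedes every listed token outside $H$. So $H=H_k$ for some $k$, and Theorem~\ref{th:main} gives the claim.
\end{proof}

\end{document}
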